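# A Sharp Lookahead Bound for Formation Path Following of USVs with Unknown Monotone Autopilots – With Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how short the lookahead distance $\Delta$ of line-of-sight (LOS) formation guidance may be when the autopilots are unknown. Each vessel is modeled by its kinematics and by linear autopilots of arbitrary order, with monotone step responses and mean lag at most $\tau$. On a straight path at constant speed $U$, the cross-track errors of any number of vessels are globally asymptotically stable if $\Delta>2U\tau/\pi$ and the formation gain is below $\pi/(2\tau)$. Neither bound can be improved. With small speed corrections whose gain obeys the same bound, the whole formation converges. On gently curved paths, for initial errors that are small compared with the turning radius, the error is ultimately bounded by a multiple of the curvature.

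Two further sharp results hold on straight paths at constant speed. For the barycenter alone, the same bound applies to smooth nonlinear order-preserving autopilots with memory $\tau$. For second-order autopilots with damping ratio at least $1/3$, the Routh–Hurwitz bound is global. Collision avoidance is not treated.

## I. INTRODUCTION

Groups of unmanned surface vessels (USVs) are used for tasks, such as surveying, in which they must hold a formation along a path. Their motion control has two layers. A guidance law turns position errors into course and speed commands, and an autopilot on each vessel executes them. The autopilot often comes with the boat, and the designer of the guidance law can neither change it nor see inside it.

LOS guidance is a standard choice for a single underactuated vessel [2], [6]. It has been combined with speed coordination for formations on straight paths [5]. Eek, Pettersen, Ruud and Krogstad [1] combined it with null-space-based (NSB) control [4], so that the barycenter of two vessels follows a curved path. Their approach was extended to underwater vehicles in [3].

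The proofs in [1]–[3] use model-based autopilots whose tracking errors vanish independently of the guidance loop. The sea trials in [1] had to use the vessels' existing PI and PD autopilots instead. Such autopilots lag behind their commands, so the closed loop is no longer a cascade, and a short lookahead distance can make it oscillate. This leaves open which gains are safe on the vessels one actually has.

The instability has been studied by linearization and bifurcation analysis [7], [8]. Inner–outer loop analyses give sufficient conditions for stability [9], [10]. More is known for related delay equations. The equation $\dot y=-ky(t-\tau)$, $k>0$, is asymptotically stable exactly when $k\tau<\pi/2$ [11], and a pure delay is the worst case among linear scalar equations with a given mean delay [14]. For nonlinear, time-varying scalar equations the constant is $3/2$ if the delay is at most $\tau$ [12], and $1$ if only its mean is bounded [13]. For linear networks with unequal delays, local conditions with the constant $\pi/2$ are given in [15], [16].

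A formation combines several of these difficulties. It is a network, its lags are distributed and unequal, and each autopilot sits between two nonlinearities: the guidance law and the sine in the kinematics. We show that the constant $\pi/2$ nevertheless holds globally on straight paths, for all linear autopilots with monotone step responses. The resulting condition needs only one number per autopilot, which can be read from a step response. We are not aware of an earlier sharp global condition for this problem.

The analysis uses multipliers of the Popov, Zames–Falb [17] and off-axis [18] types. The guidance law receives a multiplier with no time scale of its own, which therefore serves all vessels at once. Each sine receives a second multiplier, tuned so that nothing is lost at the critical frequency. Nonlinear autopilots are handled separately, by the contraction of Wronskians. That argument follows ideas of Hartman and Olech [19]; exterior powers of delay equations are studied in [20].

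Section II gives the model, Section III the objectives and Section IV the guidance law. Section V contains the main theorems. Section VI treats other autopilots and ocean currents, Section VII evaluates the gains of [1], and Section VIII concludes. The lemmas are proved in the Appendix.

## II. VESSEL MODEL

### A. Kinematics and Autopilots

Vessel $i\in\{1,\dots,N\}$ has position $\mathbf p_i$, speed over ground $U_i$ and course $\chi_i\in\mathbb R$. Its commands are $U_{d,i}$ and $\chi_{d,i}$. The model is

$$\dot{\mathbf p}_i=U_i\begin{bmatrix}\cos\chi_i\\ \sin\chi_i\end{bmatrix}+\mathbf w_i,\qquad \chi_i=h_i*\chi_{d,i},\qquad U_i=g_i*U_{d,i},\tag{1}$$

where $(h*f)(t)=\int_{[0,\infty)}f(t-s)\,h(ds)$. The disturbances $\mathbf w_i$ are measurable, with $|\mathbf w_i|\le\bar w$.

**Assumption 1.** The kernels $h_i$ and $g_i$ are probability measures on $[0,\infty)$, with means at most $\tau_i>0$ and $\tau_i'>0$, respectively.

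### B. Interpretation

Assumption 1 says that each step response rises monotonically to one. The mean lag is the area between the step and the response. Dead times, chains of first-order lags and averaging filters are admissible, and so are their series connections and convex combinations.

The kernel $h_i$ describes the whole response from commanded course to course, including the hull. For example, take the sway equation $\dot v=X\dot\psi+Yv$ of [1] in still water at constant surge speed $u$. With the small-sideslip approximation $\chi=\psi+v/u$, the transfer function from heading to course is $((1+X/u)s-Y)/(s-Y)$. For $Y<0$ and $-u\le X\le0$ it satisfies Assumption 1, with mean lag $X/(uY)$. Our theorems concern models at the level of (1), not the force-level model of [1].

## III. CONTROL OBJECTIVES

Let the smooth path $\mathbf p_p(\theta)$ be parametrized by arc length, with tangent angle $\gamma_p(\theta)$ and curvature $|\kappa(\theta)|\le\kappa_{\max}$. The formation is given by constant offsets $\boldsymbol\sigma_i=[\sigma_i^x,\sigma_i^y]^T$ in the path frame, with $\sum_i\boldsymbol\sigma_i=0$. With $\mathbf R$ the planar rotation matrix, the errors are

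$$\begin{bmatrix}x_i\\ y_i\end{bmatrix}=\mathbf R(\gamma_p)^T\big(\mathbf p_i-\mathbf p_p(\theta)\big)-\boldsymbol\sigma_i,\qquad e=(x,y)\in\mathbb R^{2N}.$$

The averages $x_b$ and $y_b$ of the $x_i$ and $y_i$ are the barycenter errors. The differences $x_i-x_b$ and $y_i-y_b$ are the formation errors. The objective is to make $e$ small at the nominal speed $U>0$.

The guidance law is engaged at $t=0$.

**Assumption 2.** For $t<0$ the commands are measurable and satisfy $|\chi_{d,i}-\gamma_p(\theta(0))|\le\pi$ and $|U_{d,i}-U|\le U$.

We call an error *globally asymptotically stable* (GAS) if it has two properties. It tends to zero for all initial positions and past commands. It also stays small if its initial value and the deviations in Assumption 2 are small.

## IV. CONTROL SYSTEM

### A. Path Parametrization

Let $\mathbf p_b$ be the barycenter. We use the update law of [1],

$$\dot\theta=[\cos\gamma_p,\ \sin\gamma_p]\,\dot{\mathbf p}_b+k_\theta f_\theta(x_b),\qquad f_\theta(s)=\frac{s}{\sqrt{1+s^2}},\quad k_\theta>0.\tag{2}$$

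Writing $w_i^x,w_i^y$ for the components of $\mathbf w_i$ in the path frame, we obtain

$$\begin{aligned}
\dot x_i&=U_i\cos(\chi_i-\gamma_p)-\dot\theta+\kappa\dot\theta\,(y_i+\sigma_i^y)+w_i^x,\\
\dot y_i&=U_i\sin(\chi_i-\gamma_p)-\kappa\dot\theta\,(x_i+\sigma_i^x)+w_i^y,\\
\dot x_b&=-k_\theta f_\theta(x_b)+\kappa\dot\theta\,y_b.
\end{aligned}\tag{3}$$

### B. Guidance Law

The commands are

$$\chi_{d,i}=\gamma_p(\theta)-\partial_iF(y),\qquad U_{d,i}=U-\partial_iG(x).\tag{4}$$

**Assumption 3.** The functions $F,G:\mathbb R^N\to\mathbb R$ are convex and $C^3$, and they vanish together with their gradients at the origin. Moreover:

1. $\nabla^2F\le K_y\triangleq\nabla^2F(0)$, $K_y>0$, and $|\partial_iF|\le\pi/2$.
2. $G$ is invariant under translation along $\mathbf 1=[1,\dots,1]^T$, $\nabla^2G\le K_x\triangleq\nabla^2G(0)$, $K_x$ is positive definite on $\mathbf 1^\perp$, and $|\partial_iG|\le\delta\le U$.

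In the variables $(\mathbf p_i,\theta)$ the right-hand side of the closed loop is bounded and locally Lipschitz. Solutions are therefore unique and forward complete.

### C. LOS Guidance with an NSB Formation Task

For $N=1$, the choice $F'(y)=\arctan(y/\Delta)$ is the classical LOS law. For a formation, take

$$\partial_iF=\arctan\frac{y_b}{\sqrt{\Delta^2+y_b^2}}+s_y(y_i-y_b)-\frac1N\sum_ls_y(y_l-y_b),$$

$$\partial_iG=s_x(x_i-x_b)-\frac1N\sum_ls_x(x_l-x_b),\tag{5}$$

where $s_y(s)=\frac\pi8\tanh\frac{8\lambda_ys}{\pi U}$, $s_x(s)=\frac\delta2\tanh\frac{2\lambda_xs}{\delta}$ and $\lambda_x,\lambda_y>0$. Subtracting the averages projects the formation task onto the null space of the barycenter. Assumption 3 holds with

$$K_y=\frac1\Delta\Pi+\frac{\lambda_y}U(I-\Pi),\qquad K_x=\lambda_x(I-\Pi),\qquad \Pi=\frac1N\mathbf 1\mathbf 1^T.$$

On a straight path, (5) has the same linearization as the barycenter and formation tasks of [1], with $\Delta=\sqrt\mu$ and formation gain $\operatorname{diag}(\lambda_x,\lambda_y)$. It differs from [1] in that the formation terms are saturated and added directly to course and speed, and the lookahead does not depend on $x_b$.

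## V. CLOSED-LOOP ANALYSIS

Let $T=\operatorname{diag}(\tau_i)$, $T'=\operatorname{diag}(\tau_i')$ and $c=2/\pi$. Stability is governed by

$$\varrho_y=cU\lambda_{\max}\big(T^{1/2}K_yT^{1/2}\big),\qquad \varrho_x=c\,\lambda_{\max}\big(T'^{1/2}K_xT'^{1/2}\big).\tag{6}$$

We write $a_i=c\tau_i$, $A=\operatorname{diag}(a_i)$, $\mathbf h=\operatorname{diag}(h_i)$, $\mathbf g=\operatorname{diag}(g_i)$ and $j=\sqrt{-1}$. The letter $C$ denotes constants that may change from line to line.

**Lemma 1 (Frequency Inequality).** *Let $h$ be a probability measure on $[0,\infty)$ with mean at most $\pi/2$. For $\Omega\ge0$ put $H=\int e^{-j\Omega s}h(ds)$ and*

$$P=\Omega+\operatorname{Re}[(c-j)H],\qquad \Lambda=\frac94+\frac\Omega6,\qquad V=c+j+\Big(\frac56+\frac\Omega6-jc\Omega\Big)H.$$

*Then $P\ge0$ and $|V|^2\le3.9\,\Lambda P$. Moreover, $P\ge c(\Omega-1)^2$ for $\Omega\le9/4$.*

**Lemma 2 (Dissipation).** *Let $0<\varrho<1$, and let $\Phi$ be a convex $C^2$ function with $\nabla^2\Phi\le\varrho A^{-1}$. Suppose that all $-\partial_i\Phi$ take values in a compact interval $\mathcal I\ni0$. Let $n:\mathcal I\to\mathbb R$ be nondecreasing and 1-Lipschitz, with $|n(s)|\le\frac{10}{27}|s|$. For a Lipschitz function $\xi:\mathbb R\to\mathbb R^N$ define*

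$$\phi=-\nabla\Phi(\xi),\qquad z=\mathbf h*\phi,\qquad d_i=\dot\xi_i-z_i+n(z_i).$$

*Then, for all $t_1<t_2$,*

$$\Phi(\xi(t_2))+\varepsilon\int_{t_1}^{t_2}|\phi|^2\,dt\le\Phi(\xi(t_1))+C+\frac1\varepsilon\int_{t_1}^{t_2}|d|^2\,dt.\tag{7}$$

*Here $\varepsilon\in(0,1)$ depends only on $\varrho$. The constant $C$ depends only on $\varrho$, $A$, $\mathcal I$ and the Lipschitz constant of $\xi$.*

The function $n(s)=s-\sin s$ is admissible on $[-\pi/2,\pi/2]$, because $1-2/\pi<10/27$. The function $n=0$ is also admissible.

**Lemma 3 (Linearized Dynamics).** *Let $B=B^T$ satisfy $0\le B\le\varrho A^{-1}$ with $0<\varrho<1$. Let $\Pi_E$ be the orthogonal projection onto the range $E$ of $B$. Suppose that $v:[t_1,\infty)\to E$, extended by zero to earlier times, satisfies $\dot v=-\Pi_E\,\mathbf h*(Bv)+r$ with $r$ locally bounded. Then*

$$|v(t)|\le C\Big(|v(t_1)|+\sup_{[t_1,t]}|r|\Big),\qquad \limsup_{t\to\infty}|v|\le C\limsup_{t\to\infty}|r|.$$

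Lemmas 2 and 3 apply equally to $\mathbf g$, with $A=cT'$.

**Theorem 1.** *Consider (1) and (4) under Assumptions 1–3 on a straight path, with $\bar w=0$ and $U_i\equiv U$.*

*(a) If $\varrho_y<1$, then $y$ is GAS.*

*(b) If all $\tau_i$ equal $\tau$ and $\varrho_y>1$, then $y=0$ is unstable when every course autopilot is the dead time $\tau$.*

*Proof.* Take $\gamma_p=0$, and extend $y$ by $y(0)$ to negative times. Apply Lemma 2 with

$$\xi=y/U,\qquad \Phi(\xi)=F(U\xi)/U,\qquad n(s)=s-\sin s,\qquad \varrho=\varrho_y.$$

For $t\ge0$ we have $d_i=\sin\chi_i-\sin z_i$. The signals $\chi_i$ and $z_i$ differ only through the commands before time zero, so $|d_i(t)|\le C\,h_i((t,\infty))$. This bound is square integrable, since $h_i$ has a finite mean.

By (7), $\nabla F(y)$ is square integrable. It is Lipschitz in time, so it tends to zero. Convexity and $K_y>0$ give

$$|\nabla F(y)|\ge C^{-1}\min(1,|y|),\tag{8}$$

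and hence $y\to0$.

For stability, let $\alpha$ be the sum of $|y(0)|$ and the supremum of the magnitudes of the past course commands. Let $S(t)=\sup_{[0,t]}|y|$. By Taylor expansion, $y$ satisfies the equation of Lemma 3 with $t_1=0$, $B=UK_y$ and $|r|\le C(\alpha+S^2)$. Thus, for some $C_1\ge1$,

$$S\le C_1(\alpha+S^2).\tag{9}$$

If $4C_1^2\alpha<1$, the continuity of $S$ gives $S\le2C_1\alpha$ for all times. This proves (a).

In (b), the linearization contains the mode $\dot v=-kv(t-\tau)$ with $k=U\lambda_{\max}(K_y)$ and $k\tau>\pi/2$. This mode has a characteristic root with positive real part [11], so the nonlinear system is unstable [22]. ∎

**Remark 1.** For the law (5) and a common lag bound $\tau$, the condition $\varrho_y<1$ reads

$$\boxed{\ \Delta>\frac2\pi\,U\tau\quad\text{and}\quad\lambda_y<\frac\pi{2\tau}\ }\tag{10}$$

for every $N\ge2$. The gains of the two tasks do not add, because the tasks act on orthogonal subspaces.

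For unequal lags, $\varrho_y\to\frac{cU}{N\Delta}\sum_i\tau_i$ as $\lambda_y\to0$. With a sufficiently weak formation task it is therefore enough that (10) holds for the *average* lag. For general $F$, each vessel can instead check the sufficient condition $U\tau_i\sum_l|(K_y)_{il}|<\pi/2$ by itself.

We now close the speed loop and let the path curve.

**Theorem 2.** *Consider (1), (2) and (4) under Assumptions 1–3, with $\varrho_x<1$ and $\varrho_y<1$. There is $\delta_0>0$, depending only on $\varrho_y$, such that the following holds if $\delta\le\delta_0U$. There are $\eta_*,C>0$, independent of the path, the disturbances and the initial data, such that*

$$\kappa_{\max}\big(1+|e(0)|\big)+\bar w\le\eta_*$$

*implies*

$$\sup_{t\ge0}|e(t)|\le C\big(1+|e(0)|\big),\qquad \limsup_{t\to\infty}|e(t)|\le C(\kappa_{\max}+\bar w).\tag{11}$$

*On a straight path with $\bar w=0$, the error $e$ is GAS. On such a path, $e=0$ is unstable if instead $\varrho_y>1$ or $\varrho_x>1$ and the corresponding autopilots are dead times equal to a common lag bound.*

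*Proof.* Extend $e$ and $\theta$ by their initial values to negative times. Put

$$\phi^y=-\nabla F(y),\quad z^y=\mathbf h*\phi^y,\qquad \phi^x=-\nabla G(x),\quad z^x=\mathbf g*\phi^x.$$

Let $\nu$ be the sum of all $h_i$, all $g_i$ and a unit mass at zero. Its tail $b(t)=\nu((t,\infty))$ is bounded and integrable. Let $\eta(t)=\kappa_{\max}(1+|e(t)|)+\bar w$.

We work on the maximal interval $[0,t_*)$ on which $\eta<\eta_0$, where $\eta_0\le1$ is chosen below. The constants $C$ do not depend on $\eta_0$. On this interval $|\dot\theta|+|\dot e|\le C$. Hence $|h_i*\gamma_p(\theta)-\gamma_p(\theta)|\le C\kappa_{\max}$, and (3) becomes

$$\begin{aligned}
\dot y_i&=(U+z_i^x)\sin z_i^y+O(\eta+b),\\
\dot x_i&=(U+z_i^x)\cos z_i^y-\dot\theta+O(\eta+b),\\
\dot x_b&=-k_\theta f_\theta(x_b)+O(\eta).
\end{aligned}\tag{12}$$

*Step 1: dissipation.* Let $[t_1,t_2]\subset[0,t_*)$, and take all integrals over this interval. To apply Lemma 2, we hold its signal $\xi$ constant outside $[0,t_2]$. By causality this does not change $d$ on $[t_1,t_2]$. Jensen's inequality and the finite means give $\int|z^y|^2\le\int|\phi^y|^2+C$.

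Apply Lemma 2 to $y/U$ as in Theorem 1. Now $d_i=z_i^x\sin z_i^y/U+O(\eta+b)$, so

$$\int|d|^2\le\frac{2\delta^2}{U^2}\int|\phi^y|^2+C+C\eta_0^2(t_2-t_1).$$

With $\delta_0=\varepsilon/2$, the first term is absorbed by half of the integral on the left of (7).

Next apply Lemma 2 with $\xi=x+(\theta-Ut)\mathbf 1$, $\Phi=G$ and $n=0$. Translation invariance gives $G(\xi)=G(x)$, and (12) gives $|d|\le C(|z^y|+\eta+b)$.

Finally, $W_b=\sqrt{1+x_b^2}-1$ satisfies $\dot W_b\le-\frac12k_\theta f_\theta(x_b)^2+C\eta_0^2$.

Add the three estimates, giving the first a large weight $L$. Use (8) and its analogue for $G$ on $\mathbf 1^\perp$. For $W=LF+G+W_b$ and some $\varepsilon_1>0$ we obtain

$$W(t_2)+\varepsilon_1\int\min(1,|e|)^2\,dt\le W(t_1)+C+C\eta_0^2(t_2-t_1).\tag{13}$$

Also, $C^{-1}|e|-C\le W\le C|e|$.

*Step 2: boundedness.* Require $C\eta_0^2\le\varepsilon_1$ in (13). Then $W$ increases by at most $C$ over any interval on which $|e|\ge1$. This gives the first bound in (11) on $[0,t_*)$, and hence $\eta\le C\eta_*$ there. If $\eta_*$ is small enough relative to $\eta_0$, it follows that $t_*=\infty$.

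*Step 3: long intervals with small error.* Fix $r_0\in(0,1)$ and $\ell>0$. Suppose that $|e|$ exceeds $r_0$ somewhere in every interval of length $\ell$. Since $|\dot e|\le C$, the long-time average of $\min(1,|e|)^2$ then has a positive lower bound that does not depend on $\eta_0$. This contradicts (13) if $\eta_0$ is small enough in terms of $r_0$ and $\ell$. So there is $t_1\ge\ell$ with $|e|\le r_0$ on $[t_1-\ell,t_1]$.

*Step 4: local estimate.* Let $e^+=(x^+,y^+)$ equal $e$ from $t_1$ onward and zero before. Write $x_\perp=(I-\Pi)x$. For $t\ge t_1$, the contribution of earlier commands to $z^x$ and $z^y$ is at most $Cb_1(t)$, where

$$b_1(t)=\int_{s>t-t_1}\min(1,|e(t-s)|)\,\nu(ds)\le Cr_0+b(\ell),\qquad b_1(t)\to0.$$

Taylor expansion of (12) gives

$$\dot y=-\mathbf h*(UK_yy^+)+r_1,\qquad \dot x_\perp=-(I-\Pi)\,\mathbf g*(K_xx_\perp^+)+r_2,\qquad \dot x_b=-k_\theta x_b+r_3,$$

with $|r_1|+|r_2|+|r_3|\le C(\nu*|e^+|^2+b_1+b+\eta)$.

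By Lemma 3, inequality (9) holds with $S(t)=\sup_{[t_1,t]}|e|$ and $\alpha=r_0+b(\ell)+\eta_0$. Enlarging $C_1$, we also have

$$S_\infty\le C_1\big(S_\infty^2+\kappa_{\max}+\bar w\big)$$

whenever $S_\infty=\limsup|e|$ is at most one. The constant $C_1$ does not depend on $r_0$, $\ell$ or $\eta_0$.

Choose $r_0$ and $\ell$, then $\eta_0$, and then $\eta_*$, so that $4C_1^2\alpha<1$ and Steps 2 and 3 apply. Then $S_\infty\le2C_1\alpha<1/(2C_1)$, and therefore $S_\infty\le2C_1(\kappa_{\max}+\bar w)$. This proves (11).

For $\kappa_{\max}=\bar w=0$ there is no restriction on $e(0)$. Stability follows from Step 4 with $t_1=0$, where $b_1+b$ is replaced by the supremum of the past command deviations. The linearization is block diagonal, so instability follows as in Theorem 1(b). ∎

## VI. OTHER AUTOPILOTS AND OCEAN CURRENTS

In this section the path is straight, $\gamma_p=0$, $\bar w=0$, and the speed is constant. Unless stated otherwise, $F$ satisfies Assumption 3.

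### A. Nonlinear Autopilots

Write $y_t(s)=y(t+s)$ for $-\tau\le s\le0$, and let $\mathcal C=C([-\tau,0])$ with the norm $\|\cdot\|_\infty$. Suppose that $\chi_i(t)=\mathcal A_i((\chi_{d,i})_t)$, where $\mathcal A_i:\mathcal C\to\mathbb R$ is $C^1$ and order preserving. Suppose also that $\mathcal A_i(0)=0$ and $\mathcal A_i(\varphi+a)=\mathcal A_i(\varphi)+a$ for constants $a$. The last property says that the autopilot behaves alike on all courses.

Give every vessel the command $-\arctan(y_b/\Delta)$, or the negative of the LOS term in (5). Then

$$\dot y_b=-\mathcal F((y_b)_t)\tag{14}$$

for a bounded $C^1$ functional $\mathcal F$ with $\mathcal F(0)=0$. Each $D\mathcal A_i$ is a probability measure, and $|\chi_i|<\pi/2$. Hence $D\mathcal F$ is a positive measure of mass at most $U/\Delta$, with equality at the origin.

**Lemma 4 (Contraction of Wronskians).** *Let $m_t$ be positive measures on $[0,\tau]$ of mass at most $k$, depending continuously on $t$, and let $\varrho=ck\tau<1$. Let $v_1,v_2$ solve*

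$$\dot v(t)=-\int v(t-s)\,m_t(ds),\qquad t\ge t_0,$$

*with initial segments in the unit ball of $\mathcal C$. Then, for $t\ge t_0+\tau$ and $t-\tau\le t'\le t$,*

$$|v_1(t)v_2(t')-v_2(t)v_1(t')|\le C\varrho^{(t-t_0)/\tau},$$

*where $C$ depends only on $k$ and $\tau$.*

**Theorem 3.** *Let $\mathcal F:\mathcal C\to\mathbb R$ be bounded and $C^1$, with $\mathcal F(0)=0$ and $D\mathcal F(0)\neq0$. Suppose that $D\mathcal F$ is everywhere a positive measure of mass at most $k$. If $k\tau<\pi/2$, then the origin of (14) is GAS. In particular, the barycenter converges to the path for all the autopilots above if $\Delta>2U\tau/\pi$.*

Dead times show that the constant is sharp. For this autonomous class it replaces the constant $3/2$ of [12].

*Proof.* Write $y=y_b$ and $M=\sup|\mathcal F|$. If $t\ge\tau$ and $y(t)\ge M\tau$, then $y_t\ge0$ and so $\dot y(t)\le0$. The same holds with opposite signs. Thus every orbit is bounded and precompact. For $t\ge\tau$, the derivative $\dot y$ solves the variational equation, and $|\ddot y|\le kM$.

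The linearization at zero has no real root $s\ge0$, because $D\mathcal F(0)$ is positive and nonzero. A nonreal root with $\operatorname{Re}s\ge0$ would give two solutions, $\operatorname{Re}e^{st}$ and $\operatorname{Im}e^{st}$, that violate Lemma 4. So the origin is locally exponentially stable, and its basin $\mathcal B$ is open. We show that the complement of $\mathcal B$ is open too.

Let $y$ start outside $\mathcal B$. There is $c_0>0$ with $\|\dot y_t\|_\infty\ge c_0$ for all $t\ge2\tau$. Otherwise a sequence of segments $y_t$ would converge to a constant $a$ with $\mathcal F(a)=0$. Monotonicity and $D\mathcal F(0)\neq0$ force $a=0$, and the orbit would enter $\mathcal B$.

Fix $\ell\ge2\tau$, and let $v$ solve the variational equation from time $t\ge2\tau$. Choose $t^*\in[t+\ell-\tau,t+\ell]$ with $|\dot y(t^*)|\ge c_0$, and put $\sigma=v(t^*)/\dot y(t^*)$. If $\ell$ is large, Lemma 4 applied to $v$ and $\dot y$ gives, uniformly in $t$,

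$$\|v_{t+\ell}-\sigma\dot y_{t+\ell}\|_\infty\le\tfrac14\|v_t\|_\infty,\qquad|\sigma|\le C\|v_t\|_\infty.$$

The time-$\ell$ map $\mathcal S$ is $C^1$ [22], hence uniformly differentiable along the precompact orbit. Also, $y_{t+\ell+\sigma}=y_{t+\ell}+\sigma\dot y_{t+\ell}+O(\sigma^2)$. So there is $r>0$ such that, for $t\ge2\tau$ and $\|\varphi-y_t\|_\infty\le r$,

$$\|\mathcal S\varphi-y_{t'}\|_\infty\le\tfrac12\|\varphi-y_t\|_\infty\quad\text{for some }t'\ge t.$$

By iteration, $\mathcal S^n\varphi$ approaches the orbit of $y$, which stays away from zero. Thus $\varphi\notin\mathcal B$. By continuous dependence, a neighborhood of $y_0$ lies outside $\mathcal B$. Since $\mathcal C$ is connected, $\mathcal B=\mathcal C$. ∎

### B. Autopilots with Overshoot

A PD controller with rate feedback, acting on a first-order turning model, gives

$$\ddot\chi_i+2\zeta_i\omega_i\dot\chi_i+\omega_i^2\chi_i=\omega_i^2\chi_{d,i},\qquad\omega_i>0.\tag{15}$$

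For $\zeta_i<1$ this violates Assumption 1. In the rest of this section, $k=U\lambda_{\max}(K_y)$, $\phi=-\nabla F(y)$, and $\|\cdot\|$ is the norm of $L^2(0,t)$.

**Theorem 4.** *Let all $\zeta_i\ge1/3$. If $k<a\triangleq\min_i2\zeta_i\omega_i$, then $(y,\chi,\dot\chi)=0$ is globally asymptotically stable. For identical autopilots it is unstable if $k>a$.*

*Proof.* The impulse response of (15) has $L^1$ norm $\coth\big(\pi\zeta_i/(2\sqrt{1-\zeta_i^2})\big)<2$ for $1/3\le\zeta_i<1$, and norm one for $\zeta_i\ge1$. After shifting the time origin, we may therefore assume $|\chi_i|\le\bar\chi<\pi$. The first three derivatives of $\chi$ are bounded.

Put $v_i=\sin\chi_i$, so that $v_i^2\le\chi_iv_i$. Multiply (15) by $v_i/\omega_i^2$, sum and integrate:

$$\|v\|^2+F(y(t))/U\le C+\sum_i\|v_i\|\,\|\ddot\chi_i\|/\omega_i^2.$$

Differentiating (15), multiplying by $\ddot\chi_i$ and integrating gives $\|\ddot\chi_i\|/\omega_i^2\le\|\dot\phi_i\|/a+C$. Since $\|\dot\phi\|\le k\|v\|$, we obtain

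$$(1-k/a)\|v\|^2\le C+C\|v\|.$$

Thus $v\in L^2(0,\infty)$ and $\chi\to0$. The derivative bounds give $\dot\chi,\ddot\chi\to0$. Then $\phi\to0$, and $y\to0$ by (8).

The same estimates apply to the linearization, because all boundary terms at time $t$ have the favorable sign. So $\chi\in L^2$ for all its solutions. A mode with $\chi=0$ has $K_yy=0$ and is trivial, so the linearization is Hurwitz.

For identical autopilots, its characteristic polynomial has the factor $s^3+2\zeta\omega s^2+\omega^2s+\omega^2k$. By the Routh–Hurwitz test, this factor has roots with positive real part if $k>2\zeta\omega$. ∎

### C. Heading Autopilots in a Current

Now let the autopilots control the heading, $\psi_i=h_i*\psi_{d,i}$, with $h_i$ as in Assumption 1 and bounded past commands. Each vessel moves through the water along its heading. The current $\mathbf V_c=[V_x,V_y]^T$ is constant and unknown.

**Proposition 1.** *(a) Let the speed through the water be $U$, and let $\psi_{d,i}=-\partial_iF$ with $|\partial_iF|\le50^\circ$. Suppose that $U\sin\partial_iF(y^*)=V_y$ for all $i$, and that $\nabla^2F(y^*)>0$. If $\varrho_y<1$, then $y\to y^*$ from all initial data.*

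*(b) Let the speed over ground be $U$, and let $\bar V=|\mathbf V_c|/U<1/\sqrt2$. Subtract the measured angle $\beta_i=\chi_i-\psi_i$, as in the sideslip compensation of [1], so that $\psi_{d,i}=-\partial_iF-\beta_i$. If $k\max_i\tau_i<1-\bar V$, then $y\to0$ from all initial data.*

*Proof.* (a) Let $\psi^*=-\arcsin(V_y/U)$. Repeat the convergence proof of Theorem 1 with $\xi=(y-y^*)/U$ and

$$\Phi(\xi)=\frac{F(y^*+U\xi)-F(y^*)}U-\nabla F(y^*)^T\xi,\qquad n(s)=s-\sin(\psi^*+s)+\sin\psi^*.$$

On the relevant interval, the slope of $n$ lies between $0$ and $1-\cos50^\circ<10/27$.

(b) Here $\beta_i=\beta(\psi_i)$, where $\beta(\psi)=\arcsin\big((V_y\cos\psi-V_x\sin\psi)/U\big)$ is $\bar V$-Lipschitz. Extend $\phi$ constantly to $t<0$. By contraction, the equations

$$\psi_i^\circ=h_i*\psi_{d,i}^\circ,\qquad\psi_{d,i}^\circ=\phi_i-\beta(\psi_i^\circ)$$

have a unique bounded solution on $\mathbb R$. It is Lipschitz and constant for $t\le0$, and $\|\dot\psi_d^\circ\|\le\|\dot\phi\|/(1-\bar V)$. The same contraction, together with the integrable tail of $h_i$, shows that $\psi-\psi^\circ$ is bounded and integrable on $[0,\infty)$.

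Put $\chi_i^\circ=\psi_i^\circ+\beta(\psi_i^\circ)$ and $v_i=\sin\chi_i^\circ$. Then $|\chi_i^\circ|\le\pi/2+2\arcsin\bar V<\pi$, and $\dot y-Uv$ is bounded and integrable. With $\tau=\max_i\tau_i$,

$$\|\chi^\circ-\phi\|=\|\mathbf h*\psi_d^\circ-\psi_d^\circ\|\le\tau\|\dot\psi_d^\circ\|\le\frac{k\tau}{1-\bar V}\|v\|+C.$$

Since $\int_0^t\phi^Tv\,ds\le C$, it follows that

$$\|v\|^2\le\int_0^t(\chi^\circ)^Tv\,ds\le C+C\|v\|+\frac{k\tau}{1-\bar V}\|v\|^2.$$

So $v$, $\chi^\circ$ and $\phi$ are square integrable. Hence $\phi\to0$, and $y\to0$ by (8). ∎

In this model, then, a constant current leaves no cross-track error in case (b), although the autopilots do not adapt to it. We do not claim that the condition in (b) is sharp.

## VII. EXAMPLE

The table evaluates (6) for the gains reported in [1], with $U=3$ m/s. It lists the mean lags below which Theorem 2 applies to (5), given sufficiently small speed corrections. Any longer common dead time makes the formation unstable on a straight path.

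| Gains in [1] | $\Delta=\sqrt\mu$ | $\lambda_x$ | $\lambda_y$ | Critical course lag | Critical speed lag |
|---|---|---|---|---|---|
| Simulation | 7.07 m | 2.5 s⁻¹ | 0.3 s⁻¹ | 3.70 s | 0.63 s |
| Sea trials | 10 m | 0.3 s⁻¹ | 0.1 s⁻¹ | 5.24 s | 5.24 s |

The along-track gain used in simulation thus tolerates very little lag. For autopilots of the form (15) with $\zeta_i\ge1/3$, Theorem 4 shows that the cross-track gains of the sea trials are globally stabilizing if $2\zeta_i\omega_i>0.3$ s⁻¹. The step responses of the trial vessels are not reported in [1], so these numbers are design limits and not a fit to the trials.

## VIII. CONCLUSION

For unknown linear autopilots with monotone step responses, the worst-case boundary for global stability of LOS formation guidance on a straight path at constant speed is the linear stability boundary of a pure dead time. The lookahead distance should exceed $2/\pi$ times the distance traveled in one mean lag, whatever the number of vessels. The same constant governs the along-track loop with small speed corrections, and the barycenter loop with nonlinear order-preserving autopilots of finite memory.

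On curved paths we have proved an ultimate error bound, not exact convergence. The case of equality in (10), large speed corrections, active collision avoidance and the sharp bound under sideslip compensation remain open.

## APPENDIX

### A. Proof of Lemma 1

Put $D=\Omega-1$, $\alpha=\Omega s$, $u=c\alpha-1$ and $q(\alpha)=c(\alpha+\cos\alpha)-\sin\alpha$. Then $\bar u=\int u\,dh\le D$, and

$$P=D-\bar u+\int q(\alpha)\,dh.\tag{16}$$

Since $\sqrt{1+c^2}<1.19$, we also have $P\ge D-0.19$ and $q\ge u-0.19$.

First we show that

$$q(\alpha)\ge c(1-\sin\alpha)\qquad\text{for }\alpha\ge0.\tag{17}$$

The difference of the two sides is $c\,f(\alpha)$, where $f(\alpha)=\alpha+\cos\alpha-1-(\pi/2-1)\sin\alpha$. We have $f(0)=f(\pi/2)=f'(\pi/2)=0$, $f'(0)>0$ and $f''(\pi/2)>0$. As $f'$ has at most two zeros per period, its only other zero in $[0,2\pi)$ lies in $(0,\pi/2)$. So $f\ge0$ on $[0,2\pi]$, and $f(\alpha+2\pi)=f(\alpha)+2\pi$ proves (17). Consequently $P\ge0$, and

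$$|H+j|^2\le2(1+\operatorname{Im}H)=2\int(1-\sin\alpha)\,dh\le\pi P.\tag{18}$$

Next let $Q(u)=cu^2$ for $u\le\pi/4$, and $Q(u)=u-\pi/8$ otherwise. This function is convex, has slope at most one, and satisfies $Q\le cu^2$. For $\alpha\le\pi$ we have $1-\sin\alpha=1-\cos(\pi u/2)\ge u^2$, so $q\ge Q(u)$ by (17). For $\alpha\ge\pi$ we have $q\ge u-0.19\ge Q(u)$. Jensen's inequality and (16) now give

$$P\ge D-\bar u+Q(\bar u)\ge Q(D).$$

Thus $P\ge cD^2$ for $D\le\pi/4$. For $\pi/4\le D\le5/4$ we have $P\ge D-0.19\ge cD^2$; by concavity, the last inequality need only be checked at the endpoints.

Finally, write

$$V=(1-jc)(H+j)+D\big(\tfrac16-jc\big)H,$$

so that $|V|\le1.19\,|H+j|+0.66\,|D|$.

For $D\le5/4$, the bounds above give $|V|\le\big(1.19\sqrt\pi+0.66\sqrt{\pi/2}\big)\sqrt P\le2.94\sqrt P$. The claim follows from $2.94^2<3.9\cdot\frac94$.

For $D\ge5/4$, use $|H+j|\le2$ to obtain

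$$\begin{aligned}3.9\,\Lambda P-|V|^2&\ge3.9\,(2.41+0.166D)(D-0.19)-(2.38+0.66D)^2\\&\ge0.2D^2+6.1D-7.5>0.\qquad∎\end{aligned}$$

### B. Proof of Lemma 2

For $R>0$ define

$$[f,g]=\frac1\pi\int_{\mathbb R}\int_0^R\big(f(t+s)-f(t)\big)\big(g(t+s)-g(t)\big)\frac{ds}{s^2}\,dt.$$

This form has the Fourier symbol

$$\frac2\pi\int_0^R\frac{1-\cos\omega s}{s^2}\,ds=\varsigma(\omega)|\omega|,\qquad 0\le\varsigma\le1,\qquad(1-\varsigma)|\omega|\le\frac4{\pi R}.$$

*Step 1: a positive form for one vessel.* Drop the index $i$. For arbitrary real $\phi,n\in H^1(\mathbb R)$, put $z=h*\phi$ and let $Z$ be a primitive of $z-n$. Define

$$J=\frac a\varrho[\phi,\phi]+[\phi,Z]+c\int\phi\dot Z+\int\Big(\frac94n^2-\frac56nz\Big)+\frac a6[n,n-z]+ca\int n\dot z.\tag{19}$$

We claim that, for large $R$,

$$J\ge\varepsilon_0\int\phi^2,\tag{20}$$

where $\varepsilon_0\in(0,1)$ depends only on $\varrho$.

By Plancherel's theorem and conjugate symmetry, it suffices to consider $\omega>0$. Put $\Omega=a\omega$. After time is divided by $a$, the kernel has mean at most $\pi/2$, so Lemma 1 applies. The symbol of $J$ is

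$$\frac{\varsigma\Omega}\varrho|\hat\phi|^2+\operatorname{Re}\big[\hat\phi^*(c-j\varsigma)(H\hat\phi-\hat n)\big]+\Big(\frac94+\frac{\varsigma\Omega}6\Big)|\hat n|^2-\operatorname{Re}\Big[\hat n^*\Big(\frac56+\frac{\varsigma\Omega}6-jc\Omega\Big)H\hat\phi\Big].\tag{21}$$

For $\Omega=0$ and any $\varsigma\in[0,1]$, this is

$$c|\hat\phi|^2-\operatorname{Re}\big[\hat n^*(c+\tfrac56+j\varsigma)\hat\phi\big]+\tfrac94|\hat n|^2,$$

which is positive definite because $(c+\frac56)^2+1<9c$. Since $|H-1|\le\pi\Omega/2$, the form (21) is uniformly positive definite on an interval $[0,\Omega_0]$ that does not depend on $h$ or $R$.

For $\varsigma=1$, the form (21) equals

$$\big(P+(\varrho^{-1}-1)\Omega\big)|\hat\phi|^2-\operatorname{Re}[\hat n^*V\hat\phi]+\Lambda|\hat n|^2.$$

By Lemma 1, this is at least

$$0.01\big(P|\hat\phi|^2+\Lambda|\hat n|^2\big)+(\varrho^{-1}-1)\Omega|\hat\phi|^2.$$

It is uniformly positive definite, because $P\ge c/4$ for $\Omega\le1/2$. For $\Omega\ge\Omega_0$, both $1-\varsigma$ and $(1-\varsigma)\Omega$ tend to zero uniformly as $R\to\infty$. This proves (20). Fix one $R$ that works for all vessels.

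*Step 2: localization.* Return to the signals of the lemma, and put $n_i=n(z_i)$. The signals $\phi$, $z$, $n$, their derivatives, and $\dot\xi$ and $d$ are all bounded. Let $\zeta:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one on $[t_1,t_2]$ and zero outside $[t_1-1,t_2+1]$. Apply (20) to the pairs $(\zeta\phi_i,\zeta n_i)$ and sum over $i$. We make three replacements in (19).

First, replace $h_i*(\zeta\phi_i)$ by $\zeta z_i$. The difference is

$$r_i(t)=\int\big(\zeta(t-s)-\zeta(t)\big)\phi_i(t-s)\,h_i(ds).$$

We have $\int|\zeta(t-s)-\zeta(t)|\,dt\le2s$ and $\int|\dot\zeta|=2$. Hence $r_i$ and $\dot r_i$ have $L^1$ norms at most $C$. In (19) they are paired only with bounded Lipschitz functions, so this replacement costs at most $C$.

Second, replace $\zeta(z_i-n_i)=\zeta\dot\xi_i-\zeta d_i$ by $\zeta\dot\xi_i$ in the two terms containing $Z$. Since $|c-j\varsigma|\le2$, Plancherel's theorem bounds the total cost by $2\|\zeta\phi\|_{L^2}\|\zeta d\|_{L^2}$.

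Third, remove $\zeta$ and restrict the integration in $t$ to $[t_1,t_2]$. The integrand is bounded, and it changes only on a set of measure at most $2R+2$. This costs at most $C$.

*Step 3: signs.* Let $\phi^\sharp$ and $\xi^\sharp$ be the increments of $\phi$ and $\xi$ between two times. Then $\phi^\sharp=-B\xi^\sharp$, where $B$ is an averaged Hessian with $0\le B\le\varrho A^{-1}$. Hence $BAB\le\varrho B$, and

$$\varrho^{-1}(\phi^\sharp)^TA\phi^\sharp+(\phi^\sharp)^T\xi^\sharp\le0.$$

After summation over $i$, the terms of (19) are therefore estimated as follows.

- The first two together are nonpositive.
- The third equals $c\,\Phi(\xi(t_1))-c\,\Phi(\xi(t_2))$.
- The fourth is nonpositive, because $0\le n(s)/s\le10/27$.
- The fifth is nonpositive, because the slope of $n$ lies in $[0,1]$.
- The sixth is an increment of a bounded function of $z$.

We conclude that

$$\varepsilon_0\|\zeta\phi\|_{L^2}^2\le c\,\Phi(\xi(t_1))-c\,\Phi(\xi(t_2))+C+2\|\zeta\phi\|_{L^2}\|\zeta d\|_{L^2}.$$

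Young's inequality and $\|\zeta d\|_{L^2}^2\le\int_{t_1}^{t_2}|d|^2\,dt+C$ give (7), with $\varepsilon=c\varepsilon_0/2$. ∎

### C. Proof of Lemma 3

We use the following result [21, Ch. 3, Thm. 3.5]. Let $\mu$ be a finite matrix-valued measure on $[0,\infty)$ with $\det(sI+\hat\mu(s))\ne0$ for $\operatorname{Re}s\ge0$. Then the fundamental solution of $\dot v=-\mu*v$ is integrable. Its derivative is then integrable too, so it is bounded and tends to zero. Both estimates of the lemma follow by variation of constants, once the determinant condition is verified on $E$.

Suppose that $sv+\Pi_E\hat{\mathbf h}(s)Bv=0$ for a nonzero $v$ in the complexification of $E$, with $\operatorname{Re}s\ge0$. By conjugation, assume $\operatorname{Im}s\ge0$. Put $u=Bv\ne0$. Then

$$s\,v^*Bv+\sum_i\hat h_i(s)|u_i|^2=0,\qquad v^*Bv\ge\varrho^{-1}\sum_ia_i|u_i|^2.\tag{22}$$

The function $\operatorname{Re}[(c-j)(a_is+\hat h_i(s))]$ is harmonic in the first quadrant and continuous on its closure. It is nonnegative on the imaginary half-axis by Lemma 1. It is positive on the real half-axis and near infinity. By the minimum principle, it is nonnegative on the whole quadrant.

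Multiply the equation in (22) by $c-j$ and take real parts. This gives

$$(\varrho^{-1}-1)\,(c\operatorname{Re}s+\operatorname{Im}s)\sum_ia_i|u_i|^2\le0.$$

So $s=0$, and then (22) gives $u=0$, a contradiction. ∎

### D. Proof of Lemma 4

Let $X(t,s)$ be the fundamental solution, which is zero for $t<s$ and one at $t=s$. It is nonincreasing in $t$, with slope at least $-k$, until its first zero. That zero occurs no earlier than $s+1/k$. From then until $s+\tau$, its magnitude cannot exceed $k\tau-1<1$, because its slope is at most $k$ in magnitude while $|X|\le1$. Hence

$$|X(t,s)|\le1\qquad\text{for }s\le t\le s+\tau.$$

Put $\omega=\pi/(2\tau)$ and $D(t,t')=v_1(t)v_2(t')-v_2(t)v_1(t')$. For $t\ge t_0+\tau$ define

$$M(t)=\sup_{0<a\le\tau}\frac{|D(t,t-a)|}{\sin\omega a}.$$

The solutions are locally Lipschitz after $t_0$. So $M$ is locally bounded, and $M\le C$ on $[t_0+\tau,t_0+2\tau]$.

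Fix $t'\ge t_0+\tau$. The function $D(\cdot,t')$ solves the delay equation and vanishes at $t'$. By antisymmetry, $|D(t'-a,t')|\le M(t')\sin\omega a$. At time $t'+s$, with $0\le s\le\tau$, its values before $t'$ therefore contribute a forcing term of magnitude at most

$$kM(t')\sin\omega(\tau-s)=kM(t')\cos\omega s.$$

Variation of constants gives, for $0\le a\le\tau$,

$$|D(t'+a,t')|\le kM(t')\int_0^a\cos\omega s\,ds=\varrho\,M(t')\sin\omega a.$$

Thus $M(t)\le\varrho\sup_{[t-\tau,t]}M$ for $t\ge t_0+2\tau$. The suprema of $M$ over successive intervals of length $\tau$ therefore shrink by at least the factor $\varrho$, which proves the lemma. ∎
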